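# On the Minimum Mean Memory of a Multipartite Entanglement Switch at Full Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a quantum switch with $k$ identical links that serves $n$-partite GHZ states to any $n$ of its users, where $k>n\ge3$. Nain, Vardoyan, Guha and Towsley showed that swapping as early as possible attains the capacity and stores $k(n-1)/(2(k-n))$ qubits on average. We ask how far this can be lowered when gates are noiseless and deterministic. Let $\theta>0$ solve $\sum_{j=0}^{n-1}e^{j\theta/n}=k$. A simple fusion policy delivers the same states at the same times and stores at most $(\ln k+2)/\theta+1/2$ qubits on average.

Our main result is a matching converse. If $n$ exceeds an absolute constant, every capacity-achieving protocol built from local operations and classical communication stores at least $(\ln k-5)/\theta-2$ qubits on average, provided that the users send a bounded expected number of messages per Bell pair while the switch runs. The users may have unlimited memory and may postprocess all their qubits together. For $k=2n$, the optimum in this class is $(0.795\ldots)\ln n+O(1)$, against $n-1$ for swapping.

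## 1 Introduction

Conference key agreement, secret sharing and distributed sensing all consume entangled states shared by many parties. A natural supplier is a switch that shares Bell pairs with its users and combines them. The pairs arrive at random times, so the switch must keep quantum information waiting, and quantum memory is scarce. It is therefore useful to know how much memory the task itself requires.

Nain, Vardoyan, Guha and Towsley [1] analyzed the following system. Each of $k$ links generates Bell pairs as a Poisson process of rate $\mu$. Once $n$ distinct links hold a pair, the switch measures one qubit from each and delivers a GHZ state. With deterministic measurements and $k>n$, the capacity is $\mu k/n$ and the expected number of stored qubits is
$$\mathbb E|\mathbf Q|=\frac{k(n-1)}{2(k-n)}. \tag{1}$$

In queueing terms this is an assembly system in which each part occupies one unit of storage. A quantum switch has more options. It can hold a partly assembled state in one qubit, apply arbitrary codes, or distribute other entangled states that the users later convert into GHZ states. A lower bound has to cover these options, although for most of them there is no queue to analyze.

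Let $m^*(n,k)$ be the least mean memory with which the rate $\mu k/n$ can be attained by local operations and classical communication (LOCC). We assume ideal gates and memories. We also assume that, while the switch runs, the users send a bounded expected number of messages per Bell pair. The bound is arbitrary and does not enter the results. Define $\theta=\theta(n,k)>0$ by
$$\sum_{j=0}^{n-1}e^{j\theta/n}=k. \tag{2}$$
Our results are as follows:

- for all $k>n\ge3$ (Section 5),
$$m^*(n,k)\le\frac{\ln k+2}{\theta}+\frac12;$$
- for an absolute constant $n_0$ and all $k>n\ge n_0$ (Sections 6 and 7),
$$m^*(n,k)\ge\frac{\ln k-5}{\theta}-2.$$

As $n\to\infty$, these bounds give the following comparison.

| Number of links | Swapping, Eq. (1) | Optimum $m^*(n,k)$ |
|---|---|---|
| $k=n+d$, with $1\le d=o(n)$ | $\sim n^2/(2d)$ | $\sim n\ln n/(2d)$ |
| $k=\lfloor cn\rfloor$, with $c>1$ fixed | $\sim cn/(2(c-1))$ | $(\ln n)/\theta_c+O(1)$ |
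| $k\ge n^{1+\alpha}$, with $\alpha>0$ fixed | $\sim n/2$ | $O(1)$ |

Here $\theta_c$ is the positive root of $e^\theta-1=c\theta$. In the middle row, (1) can be improved exponentially, and no protocol in our class saves more than a constant number of further qubits.

Section 2 gives background and Section 3 discusses related work. Section 4 defines the model. Section 5 analyzes the fusion policy. Section 6 associates virtual queues with an arbitrary protocol, and Section 7 uses them to prove the lower bound. We conclude in Section 8. Three technical proofs are in the appendices.

## 2 Background

The GHZ state on $n$ qubits is $(|0\rangle^{\otimes n}+|1\rangle^{\otimes n})/\sqrt2$. Suppose the switch holds one qubit of a GHZ state. Two standard operations are available.

- *Fusion.* The switch applies a CNOT from this qubit to its half of a Bell pair with user $i$, and measures that half in the $Z$ basis. After a Pauli correction, user $i$ has joined the GHZ state.
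- *Release.* The switch measures its qubit in the $X$ basis. After a Pauli correction, the users share a GHZ state among themselves.

We write $H$ for von Neumann entropy and $D$ for relative entropy, both in bits. Juxtaposition denotes the union of systems, $H(A|B)=H(AB)-H(B)$, and $I(A:B|C)=H(A|C)-H(A|BC)$. We use the following standard facts.

- $0\le I(A:B|C)\le2H(B)$. This quantity obeys the chain rule and does not increase under channels on $A$ or $B$.
- Complementary systems of a pure state have equal entropy.
- The conditional entropy of a mixture with weights $p,1-p$ exceeds the average conditional entropy by an amount in $[0,h_2(p)]$. The binary entropy satisfies $h_2(p)\le2\sqrt{p(1-p)}$.
- $D$ does not increase under channels. Moreover $-\log_2F(\rho,\sigma)^2\le D(\rho\|\sigma)$, where $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ [13]. By Uhlmann's theorem, $F$ is the largest overlap between purifications.

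## 3 Related Work

Formula (1) is from [1], and the case $n=3$ is solved in more detail in [2]. Both papers fix the swapping policy.

Fusing each Bell pair on arrival is the idea of the Piecemaker protocol of Prielinger et al. [3], whose noise is analyzed in [4]. It builds one state for a fixed set of users. Our upper bound runs several copies of it in parallel, and we claim no novelty for the fusion operation.

The closest converse is due to Hu et al. [5]. They show that a switch distributing one prescribed pure state exactly must retain at least $\log_2\operatorname{rank}\rho_A$ qubits once the users in $A$ have been processed. They attain this bound for stabilizer states. For a GHZ state it equals one. Related memory questions arise in sequential state preparation [6, 7].

Our memory cost has a different origin, namely bursts of arrivals on one link during sustained operation. The output is also approximate and chosen by the protocol, and users may take over part of the assembly, as in the 2-switch scheme of [8].

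The quantity $I^{\rm sq}$ of Section 6 follows squashed entanglement [9]. It is a variant of the squashed non-Markovianity of Gangwar et al. [10] in which the extension must be produced from the switch alone. The principle that LOCC preserving all local entropies is essentially locally unitary is due to Bennett et al. [11]. Our quantitative form of it uses the Alicki–Fannes–Winter method [12], with a dependence on the input dimension as in Shirokov [14].

## 4 The Model & Preliminaries

### 4.1 The Model

The parties are the users $1,\dots,k$ and the switch $s$, with $k>n\ge3$. They start in a product state. As in [1], we observe the system at arrival epochs. In slot $t$, a perfect Bell pair appears between $s$ and user $\xi_t$. The labels $\xi_t$ are independent and uniform, and each is announced on arrival. Slot lengths are i.i.d. exponential, so slot averages are time averages.

A *protocol* with horizon $T$ performs finitely many *rounds* after each of the $T$ arrivals. In a round, one party applies a measurement with finitely many outcomes to its own finite-dimensional system and announces the outcome. The party and the measurement may depend on the whole history. The switch may use any amount of workspace within a slot. A final stage of arbitrarily many rounds follows slot $T$.

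We take each outcome to have one Kraus operator. This loses no generality, since further Kraus indices can be announced and then ignored. Given the history, the global state is therefore pure.

The final history designates $M\le T$ disjoint output registers. Register $c$ consists of one qubit at each user of an $n$-element set $S_c$. Let $\varepsilon_c=1-\langle{\rm GHZ}|\rho_c|{\rm GHZ}\rangle$ be its infidelity.

**Definition 4.1.** A family of protocols, one for each $T$, is *admissible* if, as $T\to\infty$:

1. it attains the capacity, $\mathbb EM\ge T/n-o(T)$;
2. its average error vanishes, $\mathbb E\sum_c\varepsilon_c=o(T)$;
3. the expected number of rounds performed by users in slots $1,\dots,T$ is $O(T)$.

Its *mean memory* is $\liminf_T T^{-1}\sum_{t=1}^T\mathbb EB_t$, where $B_t$ is the number of qubits at the switch at the end of slot $t$. The infimum of the mean memory over admissible families is $m^*(n,k)$.

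The constant in condition 3 may depend on $n$, $k$ and the family. The condition holds whenever each round takes some minimum positive time. It does not limit the switch's rounds, the length of messages, or the final stage.

**Theorem 4.2 (Minimum Mean Memory).** There is an absolute constant $n_0$ such that, for all $k>n\ge n_0$,
$$\frac{\ln k-5}{\theta}-2\;\le\;m^*(n,k)\;\le\;\frac{\ln k+2}{\theta}+\frac12 .$$
The upper bound holds for all $k>n\ge3$.

### 4.2 Preliminaries

Summing the geometric series in (2), and bounding its terms by $1+j\theta/n\le e^{j\theta/n}\le e^\theta$, gives
$$1+\frac{e^\theta-1}{k}=e^{\theta/n},\qquad \ln\frac kn\le\theta\le\frac{2(k-n)}{n-1}. \tag{3}$$
Expanding (2) gives $\theta\sim2d/n$ when $k=n+d$ with $d=o(n)$, and $\theta=\theta_c+O(1/n)$ when $k=\lfloor cn\rfloor$. The table in Section 1 follows from these estimates, (3) and Theorem 4.2.

All entropies below are those of the pure state conditioned on the history, so they are random variables. The *loss* $\chi$ of a round performed by party $p$ is the expected decrease of $H(p)$ in that round.

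**Lemma 4.3.** Consider a round with loss $\chi$ and outcome probabilities $p_y$. Let $\rho$ and $\rho_y$ be the joint states of all the non-acting parties before and after the round. Then $\chi=\sum_yp_yD(\rho_y\|\rho)$. For every set $X$ of parties, the expected decrease of $H(X)$ lies in $[0,\chi]$.

*Proof.* By purity we may replace $X$ by its complement, so assume that $X$ omits the acting party. Then $\rho^X=\sum_yp_y\rho^X_y$, and the expected decrease equals $\sum_yp_yD(\rho_y^X\|\rho^X)\ge0$. This equals $\chi$ when $X$ contains all the non-acting parties. Data processing gives the remaining cases. ∎

## 5 Expected Number of Qubits under Fusion

Let $X_i(t)$ be the number of pairs that the policy of [1] would hold for link $i$ at the end of slot $t$, and let $|\mathbf X|=\sum_iX_i$. For $j\ge1$, call $\{i:X_i\ge j\}$ the $j$th *layer*.

The *fusion policy* keeps one qubit for each nonempty layer, in a GHZ state with the users of that layer. A pair arriving on link $i$ is fused into layer $X_i+1$, or is kept as a new layer if that layer is empty. When the first layer reaches $n$ users, it is released and the other layers are renumbered.

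A release subtracts one from each positive $X_i$, exactly as a swap does. The policy therefore delivers the same states at the same times as that of [1], and it stores $\max_iX_i$ qubits.

**Proposition 5.1 (Upper Bound).** For $k>n\ge3$, the fusion policy is admissible and its mean memory is at most $(\ln k+2)/\theta+1/2$.

*Proof.* By [1], the chain of queue lengths, up to relabeling, is ergodic with stationary mean (1). Started from the empty state, its law at any time is at most $\pi(\cdot)/\pi(\mathbf 0)$, where $\pi$ is the stationary law. Hence $\mathbb E|\mathbf X(t)|\to\mathbb E|\mathbf Q|$ by dominated convergence. We have $nM=T-|\mathbf X(T)|$, the outputs are exact, and the users make at most two corrections per slot. So the policy is admissible.

Let $W_i(0)=0$ and $W_i(t)=\max\{0,\,W_i(t-1)+\mathbb 1_{\{\xi_t=i\}}-1/n\}$. We claim that
$$X_i(t)-|\mathbf X(t)|/n\le W_i(t). \tag{4}$$
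This is clear if $X_i(t)=0$. Otherwise, link $i$ took part in the release of slot $t$ if there was one, and such a release leaves the left side unchanged. The left side therefore changed by $\mathbb 1_{\{\xi_t=i\}}-1/n$ during the slot, and (4) follows by induction.

The variable $W_i(t)$ is distributed as the maximum of a random walk whose steps $\zeta$ satisfy $\mathbb Ee^{\theta\zeta}=1$, by (3). The maximal inequality for martingales gives Kingman's bound $\mathbb P(W_i(t)\ge y)\le e^{-\theta y}$ [15]. Thus
$$\mathbb E\max_iW_i(t)\le\int_0^\infty\min\{1,ke^{-\theta y}\}\,dy=\frac{\ln k+1}{\theta}.$$
Finally, (1) and (3) give
$$\frac{\mathbb E|\mathbf Q|}{n}=\frac{n-1}{2n}+\frac{n-1}{2(k-n)}\le\frac12+\frac1\theta .$$
Together with (4), this proves the proposition. ∎

For example, with $n=100$ and $k=200$, swapping stores 99 qubits on average and fusion stores fewer than 6.3.

## 6 Virtual Queues

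Fix an admissible family with finite mean memory $m$. Restrict $T$ to a sequence along which the lower limit defining $m$ is attained. The notation $o(T)$ refers to this sequence, with all other parameters fixed.

We will construct quantities $Y_i$ that behave like the $X_i$ of Section 5. Up to small errors, $Y_i$ lies between zero and the memory size and gains one unit with each arrival on link $i$. It decreases no faster than a clock common to all links advances.

### 6.1 Entropy Accounting

A subscript $t$ refers to the end of slot $t$. Let $b_t$ be the base-two logarithm of the rank of the switch's state. Rounds cannot increase Schmidt rank, so $b_0=0$ and
$$H_t(s)\le b_t\le b_{t-1}+1,\qquad\sum_{t\le T}\mathbb Eb_t\le mT+o(T). \tag{5}$$

Let $\mathbb E_t$ denote expectation given $\xi_t$ and the history up to the end of slot $t-1$. Define
$$w_t=\sum_{i=1}^k\bigl(H_{t-1}(i)+\mathbb 1_{\{\xi_t=i\}}-\mathbb E_tH_t(i)\bigr),\qquad f_t=H_{t-1}(s)+1-\mathbb E_tH_t(s).$$
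By Lemma 4.3, $f_t$ and every summand of $w_t$ are nonnegative. Under $\mathbb E_t$, the total loss of the users' rounds in slot $t$ is at most $w_t$, and that of the switch's rounds is at most $f_t$.

Say that $X$ *splits* $S$ if both $S\cap X$ and $S\setminus X$ are nonempty. In a GHZ state on $S$, the entropy of $X$ is 1 if $X$ splits $S$, and 0 otherwise.

**Lemma 6.1.** We have $\sum_t\mathbb Ew_t=o(T)$ and $\mathbb EM=T/n+o(T)$. For every fixed $L$, every set $X$ of users, and $T-L\le t\le T$,
$$\mathbb EH_t(X)=\mathbb E\,\#\{c:X\text{ splits }S_c\}+o(T).$$

The proof is in Appendix A.

### 6.2 Correlations That the Switch Cannot Remove

For disjoint sets $A,B,C$ of users, define
$$I^{\rm sq}(A:B|C)=\inf_\Lambda I(A:B|CE),$$
where $\Lambda$ ranges over channels from the switch's system to a finite-dimensional system $E$.

**Lemma 6.2.** Suppose the switch's state has rank at most $2^b$.

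(a) $0\le I(A:B|C)-I^{\rm sq}(A:B|C)\le\min\{I(A:s|C),\,I(B:s|C)\}\le2b$.

(b) Neither an arrival nor a round of the switch decreases $I^{\rm sq}(A:B|C)$ in expectation.

(c) A user's round with loss $\chi$ decreases it in expectation by at most $2\chi+(4b+8)\chi^{1/4}$.

The bound in (c) does not involve the users' dimensions, which grow with $T$. It does involve $b$, and (5) controls only the mean of $b_t$. We therefore truncate. For $N\ge1$, let
$$I^N=\max\{I^{\rm sq},\,I-N\},\qquad\text{so that}\qquad0\le I^{\rm sq}\le I^N\le I.$$

**Lemma 6.3.** For each $N\ge1$ there are random variables $e_t\ge w_t$, with $\sum_t\mathbb Ee_t\le9mT/N+o(T)$, such that for all disjoint sets $A,B,C$ of users,
$$\mathbb E_tI^N_t(A:B|C)\ge I^N_{t-1}(A:B|C)-e_t .$$

Lemmas 6.2 and 6.3 are proved in Appendices B and C.

### 6.3 The Queues and the Clock

Fix disjoint sets $U,V,G$ of users. We track the links in $G$ and use $U$ and $V$ as reference groups. For $i\in G$, let $R_i$ be the set of users outside $U\cup V\cup\{i\}$, and define
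$$\begin{aligned}
K_i&=\tfrac12\bigl[I^N(i:U|V)+I^N(i:V|U)+I^N(i:R_i|U)\bigr],\\
Y_i&=H(i)+I^N(U:V|i)-I(U:V)+I(U:s)-K_i,\\
\Phi&=I(U:V)-I(U:s)+\sum_{j\in G}K_j .
\end{aligned}$$
As a guide, consider the fusion policy with $N$ large. If every layer, stored or released, meets $U$ and $V$ and has two users in $G$, then $Y_i=X_i$ and $\Phi$ counts the released states.

**Proposition 6.4 (Virtual Queues).** For every $i\in G$ and every pure global state,
$$-I(i:s|U)\le Y_i\le H(s)+I(U:s|V). \tag{6}$$
Moreover, $Z_i=Y_i+\Phi$ satisfies
$$\mathbb E_tZ_i(t)\ge Z_i(t-1)+\mathbb 1_{\{\xi_t=i\}}-2ke_t . \tag{7}$$

*Proof.* We have $Z_i=H(i)+I^N(U:V|i)+\sum_{j\in G\setminus\{i\}}K_j$. So (7) follows from the definition of $w_t$ and Lemma 6.3.

To prove (6), write $R=R_i$. Expanding in entropies gives
$$H(i)+I(U:V|i)-I(U:V)=\tfrac12\bigl[I(i:U|V)+I(i:V|U)+H(i|U)+H(i|V)\bigr].$$
Purity gives $H(i|V)=-H(i|URs)$, and hence
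$$H(i|U)+H(i|V)=I(i:R|U)+I(i:s|UR).$$
Writing $J=I-I^N$, we obtain
$$Y_i=I(U:s)-J(U:V|i)+\tfrac12\bigl[J(i:U|V)+J(i:V|U)+J(i:R|U)+I(i:s|UR)\bigr]. \tag{8}$$
Since $0\le J\le I-I^{\rm sq}$, the bounds of Lemma 6.2(a) apply to $J$.

The bracket in (8) is nonnegative, and
$$J(U:V|i)\le I(U:s|i)\le I(Ui:s)=I(U:s)+I(i:s|U).$$
This gives the left inequality in (6).

On the other hand, the bracket is at most
$$I(U:s|V)+I(V:s|U)+I(R:s|U)+I(i:s|UR).$$
The second term equals $I(U:s|V)+I(V:s)-I(U:s)$. The last two terms sum to $I(iUR:s)-I(U:s)$, and purity gives $I(iUR:s)=2H(s)-I(V:s)$. So the bracket is at most
$$2\bigl[H(s)+I(U:s|V)-I(U:s)\bigr].$$
Substituting into (8) gives the right inequality. ∎

## 7 Lower Bound Analysis

### 7.1 Choice of the Reference Groups

Assume $n\ge256$, and put
$$u_0=\lceil k/\sqrt n\rceil,\qquad r=\lfloor\sqrt n/8\rfloor-1,\qquad g=\lceil k/2\rceil .$$
Draw $u$ uniformly from $\{u_0,\dots,2u_0-1\}$ and, independently, $v$ uniformly from $\{1,\dots,r\}$. Then draw disjoint sets $U,V,G$ of sizes $u$, $vu$ and $g$ uniformly at random. They fit because $(v+1)u<k/2$. These choices belong to the analysis and are independent of the protocol.

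Since $u_0\ge\sqrt n$ and $r\ge\sqrt n/24$, we have
$$2/r+2/u_0\le50/\sqrt n. \tag{9}$$
Let $\eta=(3n+2)(2e^{-\sqrt n}+n2^{1-n})$.

**Lemma 7.1.**

(a) For any fixed state, the average of $I(U:s|V)$ over $(U,V,G)$ is at most $2H(s)/r$. The average of $g^{-1}\sum_{i\in G}I(i:s|U)$ is at most $2H(s)/u_0$.

(b) We always have $\Phi_t\ge-2t$. For fixed $L$ and $T-L\le t\le T$, we have $\mathbb E\Phi_t\le(1+\eta)T/n+o(T)$, where the expectation includes $(U,V,G)$.

*Proof.* (a) Let $\beta(x)$ be the average of $I(X:s)$ over sets $X$ of $x$ users. It is nondecreasing, with values in $[0,2H(s)]$. The two averages are $\mathbb E[\beta((v+1)u)-\beta(vu)]$ and $\mathbb E[\beta(u+1)-\beta(u)]$. The first telescopes in $v$ and the second in $u$.

(b) The lower bound follows from $I_t(U:s)\le2b_t\le2t$. For the upper bound, note that
$$\Phi\le I(U:V)+\tfrac12\sum_{j\in G}\bigl[I(j:U|V)+I(j:V|U)+I(j:R_j|U)\bigr]. \tag{10}$$
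The right side is a linear combination of entropies of sets of users. By Lemma 6.1, it suffices to show that its value on a GHZ state on any fixed $n$-set $S$ averages to at most $1+\eta$.

Suppose $S$ meets $U$ and $V$, and $|S\cap G|\ge2$. Then every nonempty set whose entropy occurs in (10) splits $S$. So $I(U:V)=1$ and the other terms vanish.

This supposition fails with probability at most $2(1-u_0/k)^n+n2^{1-n}\le2e^{-\sqrt n}+n2^{1-n}$. In that case the value is at most $3n+2$, because each mutual information is at most 2 and those with $j\notin S$ vanish. ∎

### 7.2 Reduction to a Stopping Problem

For a sequence of independent uniform labels in $\{1,\dots,k\}$, let $a_i(\ell)$ count the occurrences of $i$ among the first $\ell$.

**Proposition 7.2 (Reduction).** Let $n\ge256$. Let $\tau$ be a bounded stopping time for the labels that is invariant under permutations of $\{1,\dots,g\}$. The mean memory $m$ of any admissible family satisfies
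$$\Bigl(1+\frac{50}{\sqrt n}\Bigr)m\;\ge\;\mathbb E\max_{i\le g}a_i(\tau)-(1+\eta)\frac{\mathbb E\tau}{n}.$$

*Proof.* We may assume $m<\infty$. Let $\tau\le L$. Condition for now on $(U,V,G)$, and identify $G$ with $\{1,\dots,g\}$.

For $L\le t\le T$, apply the stopping rule to the reversed sequence $\xi_t,\xi_{t-1},\dots$, and call the result $\tau_t$. Let $\iota$ be a label in $G$ that is most frequent in slots $t-\tau_t+1,\dots,t$, with ties broken uniformly at random.

The event $\{\tau_t=\ell,\ \iota=i\}$ depends only on $\xi_{t-\ell+1},\dots,\xi_t$ and the tie-break. It is therefore independent of the history up to slot $t-\ell$. By symmetry, its probability is $\mathbb P(\tau=\ell)/g$.

The protocol does not see future labels, so (7) remains valid when we also condition on all the labels and the tie-break. Summing it over the window gives
$$\mathbb E\bigl[Z_\iota(t)-Z_\iota(t-\tau_t)\bigr]\ge\mathbb E\max_{i\le g}a_i(\tau)-2k\sum_{t'=t-L+1}^{t}\mathbb Ee_{t'}. \tag{11}$$
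By (6) and the independence just noted, the left side is at most
$$\mathbb E\bigl[b_t+I_t(U:s|V)\bigr]+\sum_{\ell=0}^L\mathbb P(\tau=\ell)\;\mathbb E\Bigl[\frac1g\sum_{i\in G}I_{t-\ell}(i:s|U)+\Phi_t-\Phi_{t-\ell}\Bigr].$$

Now average over $(U,V,G)$ and sum over $t=L,\dots,T$. There are three contributions.

- By Lemma 7.1(a), (5) and (9), the terms without $\Phi$ total at most $(1+50/\sqrt n)mT+o(T)$.
- For each $\ell$, the differences $\mathbb E\Phi_t-\mathbb E\Phi_{t-\ell}$ telescope. By Lemma 7.1(b), they total at most $\ell(1+\eta)T/n+o(T)$.
- By Lemma 6.3, the errors in (11) total at most $18kLmT/N+o(T)$.

Divide by $T$, let $T\to\infty$, and then let $N\to\infty$. ∎

### 7.3 A Lyapunov Function for the Stopping Problem

**Lemma 7.3.** There is a stopping time $\sigma$, invariant under permutations of $\{1,\dots,g\}$, such that $\mathbb E\sigma\le4k^4$ and
$$\mathbb E\Bigl[\max_{i\le g}a_i(\sigma)-\frac\sigma n\Bigr]\ge\frac{\ln k-4.8}{\theta}-1.$$

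*Proof.* For $i\le g$, define
$$z_i=e^{\theta(a_i(\ell)-\ell/n)},\qquad\Gamma=\sum_{i\le g}z_i,\qquad p_i=z_i/\Gamma,\qquad P=\sum_{i\le g}p_i^2 .$$
Let $\lambda=e^\theta-1$ and $x_i=\lambda p_i$. By (3), $\Gamma$ is a martingale with initial value $g$, and $\lambda\ge1/k$. Let $\sigma$ be the first $\ell\ge0$ at which
$$\max_ip_i>\frac1{4(1+e^\theta)} .$$
We show that $\Psi=\ln\Gamma+2P$ has positive drift before $\sigma$.

A label $i\le g$ multiplies $\Gamma$ by $e^{-\theta/n}(1+x_i)$. Any other label multiplies it by $e^{-\theta/n}$. By (3), $\theta/n\le\lambda/k=\sum_ix_i/k$. Using $\ln(1+x)\ge x-x^2/2$, the drift of $\ln\Gamma$ is at least $-\sum_ix_i^2/(2k)$.

A label $i\le g$ changes $P$ to $(P+2p_ix_i+x_i^2)/(1+x_i)^2$, and other labels leave it unchanged. Since $(1+x)^{-2}\ge1-2x$, the change is at least
$$2x_i(p_i-P)+x_i^2(1-4p_i-2x_i).$$
The first term sums to zero over $i$. Before $\sigma$, we have $4p_i+2x_i=2p_i(1+e^\theta)\le1/2$. So the drift of $P$ is at least $\sum_ix_i^2/(2k)$.

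The drift of $\Psi$ before $\sigma$ is therefore at least $\lambda^2P/(2k)\ge1/(2k^4)$. By optional stopping, Jensen's inequality and $P\le1$,
$$\ln g+\frac{\mathbb E[\sigma\wedge L]}{2k^4}\le\mathbb E\Psi(\sigma\wedge L)\le\ln g+2 .$$
Hence $\mathbb E\sigma\le4k^4$. The increments of $\Psi$ are bounded, so letting $L\to\infty$ gives $\mathbb E\ln\Gamma(\sigma)\ge\ln g-2$.

At time $\sigma$ we have $\max_iz_i\ge\Gamma/(8e^\theta)$. Take logarithms and expectations, and use $g\ge k/2$ and $2+\ln16<4.8$. ∎

*Proof of Theorem 4.2.* The upper bound is Proposition 5.1.

If $k>n^2$, then $\theta>\frac12\ln k$ by (3), and the claimed lower bound is negative. So assume $k\le n^2$. Apply Proposition 7.2 to $\tau=\sigma\wedge L$ and let $L\to\infty$. By monotone convergence and Lemma 7.3,
$$\Bigl(1+\frac{50}{\sqrt n}\Bigr)m\ge\frac{\ln k-4.8}{\theta}-1-4\eta n^7 .$$
Choose $n_0\ge256$ so that $4\eta n^7\le1$ and $100(\ln n)/\sqrt n\le0.2$ for all $n\ge n_0$.

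Put $y=(\ln k-4.8)/\theta-2$. There is nothing to prove if $y\le0$. Otherwise, since $y\le2(\ln n)/\theta$,
$$m\ge y-\frac{50y}{\sqrt n}\ge y-\frac{0.2}{\theta}=\frac{\ln k-5}{\theta}-2. \qquad∎$$

## 8 Conclusion

With identical links and ideal operations, the least mean memory of an admissible protocol is $(\ln k)/\theta+O(1+1/\theta)$ for large $n$. Fusion attains this using only Clifford operations and without delaying any output. General codes at the switch and collective processing by the users can affect only the lower-order term.

The converse has two limitations. We have not optimized $n_0$, and the value given by the proof is very large, so the converse is an asymptotic statement in $n$. Condition 3 of Definition 4.1 is used once, in Eq. (13), and we have not shown that it can be removed. It would also be of interest to treat heterogeneous links and fusion gates that may fail.

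## Appendix A. Proof of Lemma 6.1

Use the subscript "fin" for the end of the final stage, and put $w=T-\sum_i\mathbb EH_{\rm fin}(i)$. By Lemma 4.3, $w$ bounds both $\sum_t\mathbb Ew_t$ and the expected total loss of all users' rounds, including those of the final stage.

Let $O_c$ be the $c$th output register, and let $O_{c,X}$ be the part of it held by a set $X$ of users. Let $O'_X$ be everything that these users hold outside the output registers.

By Fannes' inequality, there is a continuous concave function $\varphi$, depending only on $n$ and with $\varphi(0)=0$, such that
$$\bigl|H(O_{c,X})-\mathbb 1_{\{X\text{ splits }S_c\}}\bigr|\le\varphi(\varepsilon_c)\quad\text{for all }X.$$
In particular, $H(O_c)\le\varphi(\varepsilon_c)$. Since $M\le T$, Jensen's inequality and condition 2 give $\mathbb E\sum_c\varphi(\varepsilon_c)=o(T)$.

The mutual information between $O_{c,X}$ and any system disjoint from $O_c$ is at most $2H(O_c)$. Removing the registers one at a time therefore gives
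$$\mathbb EH_{\rm fin}(X)=\mathbb E\,\#\{c:X\text{ splits }S_c\}+\mathbb EH(O'_X)+o(T). \tag{12}$$
Summing (12) over single users yields
$$T-w=n\,\mathbb EM+\sum_i\mathbb EH(O'_i)+o(T).$$
By condition 1, the nonnegative quantities $w$ and $\sum_i\mathbb EH(O'_i)$ are both $o(T)$, and $\mathbb EM=T/n+o(T)$. By subadditivity, the term $\mathbb EH(O'_X)$ in (12) is $o(T)$.

It remains to compare the final state with the state at time $t\ge T-L$. At most $L$ pairs arrive in between. The expected losses of the switch over that period total at most $\mathbb Eb_t+L$, and those of the users at most $w$. Lemma 4.3 gives
$$|\mathbb EH_t(X)-\mathbb EH_{\rm fin}(X)|\le2L+\mathbb Eb_t+w.$$
By (5), $b_{t-j}\ge b_t-j$, so $b_t^2\le2\sum_{t'\le T}b_{t'}$. Hence $\mathbb Eb_t=O(\sqrt T)$, which completes the proof. ∎

## Appendix B. Proof of Lemma 6.2

(a) A trivial system $E$ shows that $I^{\rm sq}\le I$. Expanding $I(A:BE|C)$ by the chain rule in two ways gives
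$$\Delta:=I(A:B|C)-I^{\rm sq}(A:B|C)=\sup_\Lambda\bigl[I(A:E|C)-I(A:E|BC)\bigr].$$
By data processing, $\Delta\le I(A:s|C)\le2b$. The roles of $A$ and $B$ are symmetric.

(b) Let an arrival consist of a qubit $a$ at a user and a qubit $a'$ at the switch, and consider any channel $sa'\to E$. Preparing the pair $aa'$ locally turns it into a channel $s\to aE$ on the old state.

If the user is in $C$, the new conditional mutual information is $I(A:B|CaE)$. Otherwise it is at least $I(A:B|CE)$, by discarding $a$. Either quantity is at least the old value of $I^{\rm sq}$.

For a round of the switch, choose any channel $\Lambda_y$ for each outcome $y$. Performing the round, applying $\Lambda_y$ and recording $y$ is a single channel on $s$. Its conditional mutual information is the average over $y$ of those of the $\Lambda_y$. Taking infima proves (b).

(c) We first prove a continuity bound. Let $\omega,\omega'$ be global states at trace distance $\delta=\frac12\|\omega-\omega'\|_1$, with the switch confined to a common space of dimension at most $2^b$. Fix $\Lambda$, and let $\phi$ be either $I(A:E|C)$ or $I(A:E|BC)$, viewed as a function of the input state.

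On all states of this space, including mixed ones, $0\le\phi\le2b$. Since $\phi$ is a difference of two conditional entropies, its value on a mixture with weights $p,1-p$ is within $h_2(p)$ of its average value.

Write $\omega-\omega'=\delta(\omega_+-\omega_-)$ with states $\omega_\pm$. Evaluating $\phi$ on
$$\frac{\omega+\delta\omega_-}{1+\delta}=\frac{\omega'+\delta\omega_+}{1+\delta}$$
gives
$$|\phi(\omega)-\phi(\omega')|\le2b\delta+2(1+\delta)\,h_2\Bigl(\frac{\delta}{1+\delta}\Bigr)\le(2b+4)\sqrt\delta .$$
This is uniform in $\Lambda$, so $|\Delta(\omega)-\Delta(\omega')|\le(4b+8)\sqrt\delta$.

Now consider a user's round, with the notation of Lemma 4.3. After each outcome, the switch's state is supported within its earlier support. By Uhlmann's theorem, up to isometries on the acting user, the global states before and after outcome $y$ are at trace distance $\delta_y$, where
$$\delta_y^2=1-F(\rho_y,\rho)^2\le D(\rho_y\|\rho).$$
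Such isometries do not change $\Delta$. By Lemma 4.3 and Jensen's inequality, $\sum_yp_y\sqrt{\delta_y}\le\chi^{1/4}$. So $\Delta$ increases in expectation by at most $(4b+8)\chi^{1/4}$.

By Lemma 4.3 again, $I(A:B|C)$ decreases in expectation by at most $2\chi$. Since $I^{\rm sq}=I-\Delta$, part (c) follows. ∎

## Appendix C. Proof of Lemma 6.3

Let $\kappa_t=\mathbb E_t\sum\chi^{1/4}$, where the sum is over the users' rounds in slot $t$. By Hölder's inequality, condition 3 and Lemma 6.1,
$$\sum_t\mathbb E\kappa_t\le O(T)^{3/4}\Bigl(\sum_t\mathbb Ew_t\Bigr)^{1/4}=o(T). \tag{13}$$

Write $b=b_{t-1}$. Throughout slot $t$, the switch's rank is at most $2^{b+1}$. By Lemma 6.2, the expected decrease of $I^{\rm sq}$ over the slot is at most
$$d_1=2w_t+(4b+12)\kappa_t .$$
An arrival does not change $I$. So, by Lemma 4.3, the expected decrease of $I$ is at most
$$d_2=2w_t+2f_t .$$

We bound the expected decrease of $I^N$ in three cases.

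- If $b\le N/2$, then $I^N_{t-1}=I^{\rm sq}_{t-1}$ by Lemma 6.2(a). The decrease is at most $d_1$.
- If $N/2<b\le N^2$, the decrease is at most $\max\{d_1,d_2\}$, and $2f_t\le4bf_t/N$.
- If $b>N^2$, the decrease is at most $d_2+N$, because $I-N\le I^N\le I$. Here $2f_t+N\le(4bf_t+b)/N$.

In every case we may take
$$e_t=2w_t+(4N^2+12)\kappa_t+\frac{b_{t-1}(4f_t+1)}{N}.$$
By Lemma 6.1 and (13), the first two terms contribute $o(T)$ to $\sum_t\mathbb Ee_t$.

For the last term, summation by parts and (5) give
$$\sum_{t=1}^T\mathbb E[b_{t-1}f_t]\le\sum_{t=1}^T\mathbb Eb_{t-1}+\sum_{t=1}^{T-1}\mathbb E\bigl[(b_t-b_{t-1})H_t(s)\bigr]\le2mT+o(T).$$
Hence $\sum_t\mathbb Ee_t\le9mT/N+o(T)$. ∎
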